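\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\tm}{t_{\rm mix}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\Core}{\mathcal C}
\newcommand{\Hist}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hP}{\hat P}
\newcommand{\tP}{\tilde P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rsf}{\textsc{Rsf}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\Large\bf Optimal Regret for Uniformly Ergodic MDPs\\ with Adversarial Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
We consider learning along a single trajectory of an unknown uniformly ergodic Markov decision process with $S$ states, $A$ actions, and mixing time $\tm$. The reward function may change arbitrarily from step to step, and only the collected rewards are observed. We give an algorithm based on convex optimization whose expected regret after $T$ steps is $O(\sqrt{\tm SAT}\log T)$, plus a term polynomial in $S$, $A$, $\tm$, and $\log T$. Up to one logarithm, the leading term matches the lower bound for a fixed and known reward function. No assumption on stationary probabilities or on the diameter is needed.
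\end{abstract}

\section{Introduction}

For Markov decision processes (MDPs) with a fixed reward function, the leading term of the regret is by now well understood. Jaksch et al.~\cite{ucrl} proved an upper bound of $\tilde O(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$ for MDPs of diameter $D$. Ortner~\cite{ortner} gave a bound of $\tilde O(\sqrt{\tm SAT})$ for uniformly ergodic MDPs. His algorithm enumerates all policies, and the bound requires $T$ to be large compared with the inverse of the smallest positive stationary probability. Later work~\cite{ebf,pmevi,focus} attained the optimal rate with the bias span in place of $\tm$, so that mixing is dispensable for fixed rewards.

The situation is different in the \emph{online MDP} problem of Even-Dar et al.~\cite{ekm}, where an oblivious adversary picks a new reward function for each step. If only the collected rewards are observed (\emph{bandit feedback}), then even a known deterministic MDP of small diameter can force regret $\tilde\Omega(T^{2/3})$~\cite{dekel}. Uniform ergodicity is the standard assumption that excludes such examples. Under it, regret of order $\sqrt T$ was obtained for known transitions and fully revealed reward functions in~\cite{ekm,dick}. For known transitions and bandit feedback, Neu et al.~\cite{ngsa} obtained $\tilde O(\sqrt T)$, assuming in addition that all stationary probabilities of all policies are bounded away from zero. Their bound depends on the smallest of these probabilities, which can be zero or arbitrarily small even if $\tm=1$. For unknown transitions and bandit feedback we are not aware of any bound of order $\sqrt T$ that depends only on $S$, $A$, and $\tm$.

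Much more is known in the episodic setting. There, regret of order $\sqrt T$ with unknown transitions and bandit feedback was obtained in~\cite{uob}, building on~\cite{zimin,rosenberg}. A superfluous factor $\sqrt S$ was removed only recently~\cite{levy,litsu,b2omd}, and the bound of Li and Tsuchiya~\cite{litsu} is minimax optimal up to logarithms. These results rely on resets. Cutting a single trajectory into artificial episodes loses up to order $\tm$ per episode, which does not preserve the rate $\sqrt T$.

In this paper we show that the rate $\sqrt{\tm SAT}$ survives when the rewards are adversarial, the feedback is of bandit type, the transitions are unknown, and there are no resets. Thus, for $T$ at least polynomial in $S$, $A$, and $\tm$, the minimax regret of the online MDP problem is $\sqrt{\tm SAT}$ up to a factor $O(\log T)$.

Our algorithm follows the regularized leader over stationary state-action distributions~\cite{zimin,dick} of plausible MDPs~\cite{rosenberg,uob}. It uses a logarithmic barrier~\cite{weiluo,lee}, implicit exploration~\cite{neu} compensated by a bonus~\cite{dilated}, a doubly robust estimator~\cite{jiangli}, and a warm-up in the style of E$^3$~\cite{e3}. That a fixed relative accuracy of the transition estimates can suffice was shown in the episodic case in~\cite{litsu}, and correcting the estimated rewards by value function residuals appears in~\cite{b2omd}. Three further ingredients make these ideas work on a single trajectory. First, the baseline of the estimator accumulates its own residuals, so that the bias due to wrong importance weights can be summed by parts. Second, a barrier on the flow balance equations makes the error of these weights vary slowly. Third, a Poincar\'e inequality imposed as a convex constraint keeps the algorithm from planning with states that it does not actually reach.

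\section{Setting}

The MDP has state space $\S$ and action space $\A$, and there are $n:=SA$ state-action pairs $i=(s,a)$. The distribution $P_i$ of the next state is unknown to the learner. Reward functions $r_1,\dots,r_T:\S\times\A\to[0,1]$ are fixed in advance and are unknown as well. At step $t$ the learner is in state $s_t$, chooses $a_t$, and observes only $r_t(i_t)$ and $s_{t+1}\sim P_{i_t}$, where $i_t:=(s_t,a_t)$. A \emph{policy} is a stationary, possibly randomized rule $\pi(a|s)$. The \emph{regret} is
\[
 R_T:=\max_\pi \E^\pi\sum_{t=1}^T r_t(i_t)-\E\sum_{t=1}^T r_t(i_t),
\]
where $\E^\pi$ refers to following $\pi$ from the initial state $s_1$.

We write $P_\pi$ for the transition matrix of $\pi$. For $x\in\R^n$ and $h\in\R^{\S}$ we put
\[
 \bar x(s):=\sum_a x(s,a),\qquad xP:=\sum_i x(i)P_i,\qquad x_\pi(s):=\sum_a\pi(a|s)x(s,a),
\]
and $(Ph-h)(s,a):=P_{s,a}h-h(s)$. The same notation is used for other kernels. Absolute values, inequalities, and quotients of vectors are taken entrywise, and a scalar added to a vector is added to each entry.

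\section{Preliminaries on Markov Chains}

\subsection{Mixing Times}

We assume that each policy $\pi$ has a stationary distribution $\mu_\pi$ with
\[
 \max_s d_{TV}\big(P_\pi^{\tm}(s,\cdot),\mu_\pi\big)\le\tfrac14,
\]
where the integer $\tm\geq 1$ is known to the learner.\footnote{As in~\cite{ekm,ngsa}, the condition covers randomized policies, while~\cite{ortner} takes the maximum over deterministic ones. It follows from the one-step contraction assumed in~\cite{ekm,ngsa}. Transient and unreachable states are allowed.} Then $\|xP_\pi^{\tm}\|_1\le\frac12\|x\|_1$ whenever the entries of $x\in\R^\S$ sum to zero. The \emph{flow} of $\pi$ is $q^\pi(s,a):=\mu_\pi(s)\pi(a|s)$. It satisfies $q^\pi P=\mu_\pi$, and so for all $h$
\begin{equation}\label{eq:flow}
 \ip{q^\pi}{Ph-h}=0,\qquad \E^\pi\sum_t r_t(i_t)\le\sum_t\ip{q^\pi}{r_t}+2\tm .
\end{equation}

Throughout the paper we use the parameters
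\begin{gather*}
 L:=\lceil\log_2T\rceil,\qquad d:=5\tm L,\qquad M:=\max\{n,d\},\qquad \eta:=\sqrt{\frac{n}{\tm T}},\\
 \eps:=M^{-7},\qquad \beta:=\tfrac1{12}M^{-3},\qquad \theta:=M^{-4}.
\end{gather*}
The letter $C$ denotes absolute constants that may change from line to line. For the upper bound we assume that $T\ge M^{40}$ and that $M$ exceeds a sufficiently large absolute constant. Otherwise Theorem~\ref{thm:upper} follows from $R_T\le T\le 2^{M}$. In particular, $\eta\le M^{-19}$ and $(1+3\eps)^{2d}\le\frac32$. By the choice of $d$, for every distribution $\nu$,
\begin{equation}\label{eq:mixed}
 d_{TV}(\nu P_\pi^j,\mu_\pi)\le T^{-2}\qquad\text{for } j\ge d-1 .
\end{equation}

\begin{lemma}\label{lem:poincare}
Let $X_0,X_1,\dots$ be a stationary Markov chain on $\S$, and let $\Core\subseteq\S$ satisfy $\mathbb P\{X_{\tm}\in\Core\mid X_0\}\ge\frac14$. Then every $\phi$ that vanishes on $\Core$ satisfies
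$\E\phi(X_0)^2\le4\tm^2\,\E(\phi(X_1)-\phi(X_0))^2$.
\end{lemma}
\begin{proof}
We have $\frac14\E\phi(X_0)^2\le\E(\phi(X_{\tm})-\phi(X_0))^2$. Write the last difference as a sum of $\tm$ increments and use the Cauchy--Schwarz inequality and stationarity.
\end{proof}

\subsection{Concentration of the Empirical Transitions}

A sequence of observations determines a \emph{model} as follows. Let $N_i$ be the largest power of two not exceeding the number of visits to $i$, and let $\hP_i$ be the empirical distribution of the first $N_i$ transitions from $i$. For an unvisited pair, $N_i:=1$ and $\hP_i$ is uniform. Put
\[
 w(i):=M^{16}/N_i,\qquad p(i):=\min\{1,w(i)\}.
\]
The pair $i$ is \emph{known} if $w(i)\le1$. At most $1+n(L+1)\le M^2$ different models occur in $T$ steps. A kernel $\tP$ is \emph{plausible} for the model if
\[
 |\hP_i-\tP_i|\le\eps\big(\tP_i+w(i)/S\big)\qquad\text{for all } i.
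\]
The model is \emph{valid} if $P$ satisfies this condition even with $w/2$ in place of $w$.

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$ all models are valid. In a valid model, $\|\hP_i-P_i\|_1\le2\eps$ for known $i$. Any two kernels $\tP,\check P$ that are plausible for the same model satisfy
\begin{equation}\label{eq:two}
 |\check P_i-\tP_i|\le3\eps\big(\tP_i+w(i)/S\big),\qquad
 \sum_s\big(\check P_i(s)-(1+3\eps)\tP_i(s)\big)_+\le p(i).
\end{equation}
\end{lemma}
\begin{proof}
Let $\iota:=2\ln T$. By Bernstein's inequality, for fixed $i,s$ and sample size $N$, with probability at least $1-2T^{-2}$,
\[
 |\hP_i(s)-P_i(s)|\le\sqrt{2P_i(s)\iota/N}+\iota/N\le\eps P_i(s)+\iota/(\eps N).
\]
Since $2S\iota\le M^2$, a union bound gives the first claim. Summing over $s$ gives the second. The first part of \eqref{eq:two} follows by rearranging $|\check P_i-\tP_i|\le\eps(2\tP_i+|\check P_i-\tP_i|+2w(i)/S)$. Consequently the sum in the second part is at most $\min\{1,3\eps w(i)\}$.
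\end{proof}

The model that our algorithm uses at step $t$ ignores fewer than $4d$ of the latest observations. At the $j$-th visit to $i$ it therefore has $N_i\ge(j-4d)/2$. With $p^{(t)}$ denoting its vector $p$, we get
\begin{equation}\label{eq:count}
 \sum_{t=1}^Tp^{(t)}(i_t)\le n\big(4d+2M^{16}(1+\ln T)\big)\le M^{18}.
\end{equation}

\subsection{Almost Stationary Distributions}

Let $q(s,a)=\bar q(s)\pi(a|s)$ be a distribution on pairs and let $\gamma>0$. For $x\in\R^\S$ define
\[
 [x]:=\min\big\{c\ge0:\ |x|\le c\,(\bar q+\gamma z)\text{ for some distribution $z$ on }\S\big\}.
\]
This is a norm, and it is monotone in $|x|$. It measures errors relative to $\bar q$, except for a mass of order $\gamma$. Directly from the definition, for every set $I$ of pairs,
\begin{equation}\label{eq:norm}
 \frac{\|x\|_1}{1+\gamma}\le[x]\le\frac{\|x\|_1}{\gamma},\qquad
 \sum_{(s,a)\in I}|x(s)|\pi(a|s)\le[x]\,\big(q(I)+\gamma\big).
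\end{equation}

\begin{lemma}\label{lem:norm}
If a stochastic matrix $Q$ satisfies $[\bar qQ-\bar q]\le c$, then $[xQ]\le(1+c)[x]$ for all $x$.
\end{lemma}
\begin{proof}
For suitable distributions $z,z'$ we have
$|xQ|\le[x](\bar qQ+\gamma zQ)\le[x]\big((1+c)\bar q+\gamma(cz'+zQ)\big)$.
\end{proof}

\section{Algorithm}

The algorithm \rsf\ (Algorithm~\ref{alg:main}) starts with a warm-up (Algorithm~\ref{alg:warm}). This finds a set $\Core$ of states from which no policy is likely to reach a poorly sampled pair within $d$ steps. The remaining time is divided into \emph{blocks} $B_1,\dots,B_K$ of $d$ steps. In the fewer than $d$ leftover steps the actions are arbitrary.

Let $\Hist_k$ be the history up to the end of block $k$, including the state reached. For $k\le0$ it is the history of the warm-up. \emph{Model $k$}, with $\hP_k$, $w_k$, and $p_k$, is computed from $\Hist_{k-4}$. Block $k\ge2$ is \emph{regular} if models $k-1,\dots,k+2$ coincide. The policy of block $k$ and the regularity of this block are both determined by $\Hist_{k-2}$. This delay gives the chain one block in which to mix.

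The policy is derived from a distribution $q$ on pairs. Let $\Q_k$ be the set of those $q$ for which there is a kernel $\tP$, plausible for all of the models $1,\dots,k$, such that $q\tP=\bar q$ and
\begin{equation}\label{eq:lmi}
 \sum_s\bar q(s)\phi(s)^2\le4\tm^2\sum_{s,a,s'}q(s,a)\tP_{s,a}(s')\big(\phi(s')-\phi(s)\big)^2
 \quad\text{whenever }\phi|_\Core=0 .
\end{equation}
In the variables $q(i)\tP_i(s')$, condition \eqref{eq:lmi} is a linear matrix inequality and the other conditions are linear. Thus the sets $\Q_k$ are convex, compact, and decreasing in $k$.

With each model we associate the $2S$ linear functions
\[
 f_s^\pm(q):=2\eps\big(\bar q(s)+\ip qw/S\big)\pm(q\hP-\bar q)(s).
\]
Let $\F_k$ collect these functions for the distinct models among $1,\dots,k$. For $q\in\Q_k$, plausibility gives $|q\hP-\bar q|\le\eps(\bar q+\ip qw/S)$ for each of these models. Hence $1/T\le f(q)\le T$ for all $f\in\F_k$. The regularizer is
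\[
 \psi_k(q):=-\sum_i\ln q(i)-\frac1{M^2}\sum_{f\in\F_k}\ln\frac{f(q)}T .
\]
If $\Q_k$ has no strictly positive element, the algorithm acts arbitrarily from then on. We will see that this requires an invalid model.

\begin{algorithm}[t]
\caption{Regularized Stationary Flows (\rsf)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, bound $\tm$ on the mixing time
\STATE Obtain $\Core$ from Algorithm~\ref{alg:warm}. Set $y_1:=y_2:=0\in\R^n$.
\FOR{blocks $k=1,\dots,K$}
\STATE Let $q_k:=\arg\max_{q\in\Q_k}\big\{\eta\sum_{j\le k-2}\ip q{g_j}-\psi_k(q)\big\}$.
\STATE Follow $\pi_k(a|s):=q_k(s,a)/\bar q_k(s)$ for $d$ steps.
\IF{block $k$ is regular}
\STATE Set $\gamma_k:=\eta/n+\ip{q_k}{w_k}$, \ $u_k:=q_k+\gamma_k$, \ $h_k:=\sum_{j=0}^{d-1}\big((\hP_k)_{\pi_k}\big)^j(y_k)_{\pi_k}$.
\STATE For $t\in B_k$ let $\delta_t:=r_t(i_t)-y_k(i_t)+h_k(s_{t+1})-(\hP_k)_{i_t}h_k$.
\STATE Let $D_k(i):=\sum_{t\in B_k:\,i_t=i}\delta_t$ if $i$ is known in model $k$, and $D_k(i):=0$ otherwise.
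\STATE Set $g_k:=d\,(y_k+\hP_kh_k-h_k)+(D_k+15d^2\gamma_k)/u_k$.
\ELSE
\STATE Set $g_k:=D_k:=0$.
\ENDIF
\STATE Set $y_{k+2}:=y_{k+1}+\beta D_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Warm-up}\label{alg:warm}
\begin{algorithmic}[1]
\LOOP
\STATE Compute the model $(\hP,p)$ from all observations so far.
\STATE Set $\hat V_0:=0$ and $\hat V_{j+1}(s):=\min\{1,\max_a(p(s,a)+\hP_{s,a}\hat V_j)\}$ for $j<2d$.
\STATE If $\hat V_{2d}\le\theta/100$ at the current state, \textbf{return} $\Core:=\{s:\hat V_d(s)\le\theta\}$.
\STATE For $2d$ steps, take the maximizing actions of this recursion.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The vector $g_k$ is an optimistic estimate of
\[
 g_k^*:=\sum_{t\in B_k}r_t+d\,(Ph_k-h_k).
\]
By \eqref{eq:flow}, the added term does not change the value of any true flow. Its purpose is to make the value $\ip{q_k}{g_k}$ agree with the reward actually collected, although $q_k$ is not a true flow.

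The main computational work is one convex program per block, of size polynomial in $S$, $A$, and $\log T$. As is customary, we take its solution to be exact.

\section{Regret Analysis}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for every MDP with mixing time at most $\tm$, every $T\ge2$, and all reward functions $r_1,\dots,r_T$, the regret of \rsf\ satisfies
\[
 R_T\le C\sqrt{\tm SAT}\,\log T+C\max\{SA,\ \tm\log T\}^{40}.
\]
\end{theorem}

We have not tried to reduce the exponent of the second term. The first term cannot be improved by more than a factor of order $\log T$. This follows by an argument of the type used in~\cite{ucrl}, which we include in order to verify the mixing condition for all policies.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For $S,A,\tm\ge2$, $T\ge\tm SA$, and any algorithm, there is an MDP with mixing time at most $\tm$ and a fixed, known reward function such that $R_T\ge c\sqrt{\tm SAT}$.
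\end{theorem}

Independent random rewards are covered by Theorem~\ref{thm:upper}, since they can be drawn in advance. So under our mixing assumption it also gives the rate of~\cite{ortner} in expectation, without enumerating policies and without any dependence on stationary probabilities. By~\cite{dekel}, the theorem would be false with the diameter in place of $\tm$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a policy and let $q^*$ be its flow. Call block $k$ \emph{good} if all models of the warm-up and the models $1,\dots,k+2$ are valid, and if $\|y_j\|_\infty\le3$ for all $j\le k$. The good blocks form an initial segment. Let $\K$ be the set of good regular blocks. Whether $k\in\K$ is determined by $\Hist_{k-2}$, and so are $q_{k-1}$, $q_k$, $y_k$, and $h_k$. We write $\E_k$ for the expectation given $\Hist_{k-2}$.

For $k\in\K$ and $t\in B_k$, the mean of $\delta_t$ given the past and $i_t=i$ is
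\[
 e_t(i):=r_t(i)-y_k(i)+(P-\hP_k)_ih_k .
\]
Let $I_k$ be the set of pairs not known in model $k$. We will repeatedly use that
\begin{equation}\label{eq:sizes}
 \|h_k\|_\infty\le3d,\qquad |\delta_t|,|e_t(i)|\le7d,\qquad |e_t(i)|\le5\ \text{ for }i\notin I_k,\qquad q_k(I_k)\le\gamma_k .
\end{equation}

\subsubsection{The warm-up}

Let $V_j$ be defined like $\hat V_j$, with $P$ in place of $\hP$. Outside the warm-up, $V_j$ refers to the last model of Algorithm~\ref{alg:warm}.

\begin{lemma}\label{lem:warm}
The expected number of warm-up steps taken with a valid model is at most $CM^{23}$. If the warm-up ends with a valid model, then $V_d\le3\theta$ on $\Core$, and $P_\pi^{\tm}(s,\Core)\ge\frac12$ for all $\pi$ and $s$.
\end{lemma}
\begin{proof}
In a valid model both $P$ and $\hP$ are plausible. By \eqref{eq:two}, $P_iv\le(1+3\eps)\hP_iv+p(i)$ for $v\in[0,1]^\S$. Induction gives $V_j\le2(1+3\eps)^j\hat V_j\le3\hat V_j$ for $j\le2d$. In the same way $\hat V_j\le3V_j$. Both comparisons also hold when the maxima in the recursion are replaced by prescribed actions.

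Hence in every complete round with a valid model, the conditional expectation of $\sum_tp(i_t)$ is at least $\theta/300$. By \eqref{eq:count}, the expected number of such rounds is at most $300M^{22}$. This proves the first claim.

At termination, $V_d\le3\theta$ on $\Core$ and $V_d>\theta/3$ off $\Core$. Since $V_{2d}\ge P_\pi^dV_d$, the stopping rule and \eqref{eq:mixed} give $\ip{\mu_\pi}{V_d}\le3\theta/100+T^{-2}\le\theta/12$. Thus $\mu_\pi(\Core)\ge\frac34$, and the last claim follows from the definition of $\tm$.
\end{proof}

As long as all models are valid, Lemmas~\ref{lem:poincare} and~\ref{lem:warm} show that $q^*\in\Q_k$. The kernel $(1-T^{-2})P+T^{-2}/S$ is plausible too. Under the uniform policy it satisfies the hypothesis of Lemma~\ref{lem:poincare}, so its flow belongs to $\Q_k$. Mixing this flow into $q^*$ with weight $T^{-2}$ gives a point
\begin{equation}\label{eq:interior}
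 q^\circ\in\Q_k\qquad\text{with}\qquad q^\circ\ge T^{-5},\qquad\|q^\circ-q^*\|_1\le2T^{-2}.
\end{equation}

\subsubsection{The baseline stays bounded}

\begin{lemma}\label{lem:good}
With probability at least $1-2/T$, all models are valid and all blocks are good.
\end{lemma}
\begin{proof}
Suppose that all models are valid and that $m$ is the first block that is not good, say with $y_m(i)>3$. Each good block changes $y(i)$ by at most $7\beta d^2\le\frac18$. Let $j<m$ be the last index with $y_j(i)\le2$. Then
\[
 \beta\sum_{k=j+1}^{m-2}D_k(i)=y_m(i)-y_{j+2}(i)>\tfrac34,
\]
and $y_k(i)>2$ for each $k$ in this sum.

Now fix $i$ and $j$, and consider the visits to $i$ in blocks $k>j$ with $k\in\K$, $i\notin I_k$, and $y_k(i)>2$. At such a visit $\delta_t$ has conditional mean at most $-\frac12$ and ranges in an interval of length $6d$. By Hoeffding's lemma, $\exp(\sum\delta_t/(9d^2))$ is a supermartingale, where the sum runs over these visits. So this sum ever exceeds $3/(4\beta)$ with probability at most $\exp(-1/(12\beta d^2))\le e^{-M}\le T^{-5}$. The case $y_m(i)<-3$ is symmetric. A union bound over $i$, $j$, and the sign, together with Lemma~\ref{lem:conf}, completes the proof.
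\end{proof}

\subsubsection{Regret with respect to the estimates}

Define the local norm
\[
 \|x\|_{(k)}^2:=\sum_i\frac{x(i)^2}{q_k(i)^2}+\frac1{M^2}\sum_{f\in\F_k}\frac{f(x)^2}{f(q_k)^2}.
\]
Put $\sigma_k:=\bar q_k+\ip{q_k}{w_k}/S$. For model $k$ we have $2(x\hP_k-\bar x)(s)=f_s^+(x)-f_s^-(x)$ and $f_s^+(q_k)+f_s^-(q_k)=4\eps\sigma_k(s)$. Therefore
\begin{equation}\label{eq:stiff}
 |x|\le\|x\|_{(k)}\,q_k,\qquad |x\hP_k-\bar x|\le2M\eps\,\|x\|_{(k)}\,\sigma_k .
\end{equation}
For $k\in\K$ let $G_k:=\max\{\ip x{g_k}:\|x\|_{(k)}\le1\}$, and let $G_k:=0$ for all other integers $k$. We claim that
\begin{equation}\label{eq:G}
 G_k\le4d+\|D_k\|_2+21d^2\min\{1,\sqrt{\gamma_k}\}\le32d^2\qquad(k\in\K).
\end{equation}
Indeed, let $\|x\|_{(k)}\le1$. By Cauchy--Schwarz, the terms $dy_k$ and $D_k/u_k$ contribute at most $3d+\|D_k\|_2$ to $\ip x{g_k}$. The bonus contributes at most $15d^2\min\{1,\sqrt{\gamma_k}\}$, because $\gamma_kq_k/u_k\le\min\{q_k,\gamma_k\}$. Finally, by \eqref{eq:stiff},
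\[
 d\ip x{\hP_kh_k-h_k}=d\ip{x\hP_k-\bar x}{h_k}\le6d^2\min\{1,M\eps(1+\gamma_k)\}\le1+6d^2\min\{1,\gamma_k\}.
\]

Let $k^+$ be the last good block. If necessary, we extend the definition of $q_k$ to $k\le k^++2$.

\begin{lemma}\label{lem:ftrl}
If $2\le k\le k^++2$ and models $k-1$ and $k$ coincide, then
\begin{equation}\label{eq:step}
 \|q_k-q_{k-1}\|_{(k)}\le8\eta G_{k-2},
\end{equation}
and the norms $\|\cdot\|_{(k-1)}$ and $\|\cdot\|_{(k)}$ agree within a factor of two. Moreover,
\[
 \sum_{k\in\K}\ip{q^*-q_k}{g_k}\le\frac{7n\ln T}\eta+48\eta\sum_{k\in\K}G_k^2+2 .
\]
\end{lemma}
\begin{proof}
We prove the first statement by induction on $k$. The points $q_{k-1}$ and $q_k$ are defined with the same domain and regularizer. If $k-2\notin\K$ they are equal. Otherwise block $k-2$ is regular, so the induction hypothesis applies to $k-1$. Let $x:=q_k-q_{k-1}$ and $\ell:=\|x\|_{(k-1)}$. Adding the two first-order optimality conditions gives
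\[
 \ip{\nabla\psi_k(q_k)-\nabla\psi_k(q_{k-1})}x\le\eta\ip{g_{k-2}}x\le2\eta G_{k-2}\ell .
\]
A term $-\ln f$ of the regularizer contributes $z^2/(1+z)$ times its weight to the left side, where $z=f(x)/f(q_{k-1})$ and $|z|\le M\ell$. This includes the coordinate functions $f(q)=q(i)$. So the left side is at least $\ell^2/(1+M\ell)$. Since $\eta G_{k-2}\le1/(8M)$, we get $\ell\le4\eta G_{k-2}\le1/(2M)$. Then $|z|\le\frac12$ for all terms, which gives the comparison of the norms and \eqref{eq:step}.

For the second statement let $\Phi_k:=\max_{q\in\Q_{k+2}}\{\eta\sum_{j\le k}\ip q{g_j}-\psi_{k+2}(q)\}$. The domains decrease, and on them the regularizers are nonnegative and increase. Thus $\Phi_0\le0$ and $\Phi_k\le\Phi_{k-1}+\eta\ip{q_{k+2}}{g_k}$. With \eqref{eq:interior} and $|\F_k|\le nM^2$ we obtain
\[
 \eta\sum_{k\in\K}\ip{q^\circ-q_{k+2}}{g_k}\le\psi_{k^++2}(q^\circ)\le7n\ln T .
\]
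As $\|g_k\|_\infty\le Cd^2n/\eta\le T$, replacing $q^\circ$ by $q^*$ changes the sum by at most $2$. Finally, for $k\in\K$ the first statement gives $\ip{q_{k+2}-q_k}{g_k}\le G_k(16\eta G_{k-1}+32\eta G_k)$.
\end{proof}

\subsubsection{Planned and actual distributions}

In this and the next two parts we fix $k\in\K$, usually omit the index $k$, and mark the quantities of block $k-1$ by a prime. The norm $[\cdot]$ refers to $q_k$ and $\gamma_k$. Let $\mu:=\mu_{\pi_k}$, let $\nu_t$ be the law of $s_t$ given $\Hist_{k-2}$, and put
\begin{equation}\label{eq:alpha}
 \alpha=\alpha_k:=\|q-q'\|_{(k)}+1/T\le8\eta G_{k-2}+1/T\le C\eta d^2 .
\end{equation}
Part (b) of the next lemma is the reason for the barrier terms in $\F_k$. It says that the error $\mu-\bar q$ changes much more slowly than $q$ may.

\begin{lemma}\label{lem:dist}
For $k\in\K$:
\begin{itemize}
\item[(a)] $[\mu-\bar q]\le7\eps d$;
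\item[(b)] $[(\mu'-\bar q')-(\mu-\bar q)]\le C(M^2\eps\alpha+1/T)$;
\item[(c)] $[\nu_t-\mu]\le C\alpha$ for all $t\in B_k$ and for the step following $B_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tP$ witness $q\in\Q_k$ and put $z:=qP-\bar q=\bar qP_\pi-\bar q$. Plausibility and \eqref{eq:two} give
\begin{equation}\label{eq:imbalance}
 |q\hP-\bar q|\le\eps\sigma,\qquad |z|\le3\eps\sigma,\qquad\sum_iq(i)|P_i-\hP_i|\le4\eps\sigma,\qquad[\sigma]\le1 .
\end{equation}
By Lemma~\ref{lem:norm}, multiplication by $P_\pi^j$ or $\hP_\pi^j$ with $j\le d$ increases $[\cdot]$ by at most a factor of two. Also, by \eqref{eq:norm} a vector of $\ell_1$-norm at most $2T^{-2}$ has $[\cdot]$-norm at most $1/T$. Now (a) follows from \eqref{eq:mixed} and
\[
 \bar qP_\pi^d-\bar q=\sum_{j<d}zP_\pi^j .
\]

For (b), subtract this identity from the corresponding one for $q'$. Up to an error of norm $2/T$, the vector to be bounded is
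\[
 \sum_{j<d}(z'-z)P_{\pi'}^j+\sum_{j<d}z\,(P_{\pi'}^j-P_\pi^j).
\]
By \eqref{eq:stiff} and \eqref{eq:imbalance}, $|z'-z|\le(2M+4)\eps\alpha\sigma$. From $|q'-q|\le\alpha q$ we get $|\pi'-\pi|\le3\alpha\pi$, and hence $|P_{\pi'}^j-P_\pi^j|\le6\alpha d\,P_\pi^j\le P_\pi^j$ entrywise for $j\le d$. Thus the two sums have norm at most $CdM\eps\alpha$ and $Cd^2\eps\alpha$.

For (c), let $t$ be $j\le d$ steps after the start of block $k$. Policy $\pi'$ is followed throughout block $k-1$, so by \eqref{eq:mixed} the law $\nu_t$ is within $2T^{-2}$ in $\ell_1$ of $\mu'P_\pi^j=\mu+(\mu'-\mu)P_\pi^j$. Since $[\bar q'-\bar q]\le\alpha$, part (b) gives $[\mu'-\mu]\le C\alpha$.
\end{proof}

Write $\nu_t(s,a):=\nu_t(s)\pi(a|s)$. From (a), (c), \eqref{eq:norm}, and \eqref{eq:sizes} we obtain
\begin{equation}\label{eq:nu}
 [\nu_t-\bar q]\le\tfrac12,\qquad\nu_t(i)\le2u(i),\qquad\nu_t(I_k)\le2\gamma .
\end{equation}

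\begin{lemma}\label{lem:var}
For $k\in\K$ we have $\E_kG_k^2\le C(d^2+d^4\gamma_k)$.
\end{lemma}
\begin{proof}
By \eqref{eq:G} it suffices to bound $\E_k\|D\|_2^2$. Write $\delta_t=e_t(i_t)+X_t$ with $X_t:=h(s_{t+1})-P_{i_t}h$. The terms $e_t(i_t)$ contribute at most $5d$ to $\|D\|_2$. Let $Y_t:=h(s_{t+1})-(P_\pi h)(s_t)$. By orthogonality of martingale differences and the law of total variance,
\[
 \E_k\|D\|_2^2\le50d^2+2\sum_{t\in B_k}\E_kX_t^2\le50d^2+2\,\E_k\Big(\sum_{t\in B_k}Y_t\Big)^2 .
\]
Telescoping gives $|\sum_tY_t|\le6d+\sum_t|h-P_\pi h|(s_t)$. By definition of $h$,
\begin{equation}\label{eq:poisson}
 y_\pi+\hP_\pi h-h=\rho,\qquad\text{where }\rho:=\hP_\pi^dy_\pi\text{ and }\|\rho\|_\infty\le3 .
\end{equation}
Hence $|h-P_\pi h|(s)\le7+6d\,b(s)$, where $b(s)$ is the probability that $\pi$ picks a pair in $I_k$ at $s$. Finally, \eqref{eq:nu} gives $\E_k(\sum_tb(s_t))^2\le d\sum_t\nu_t(I_k)\le2d^2\gamma$.
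\end{proof}

\subsubsection{The estimates are optimistic on average}

\begin{lemma}\label{lem:opt}
$\displaystyle\E\sum_{k\in\K}\ip{q^*}{g_k^*-g_k}\le\frac n\eta+Cd\,\E\sum_{k\in\K}\alpha_k$.
\end{lemma}
\begin{proof}
As $q^*$ is a fixed distribution, it suffices to prove the bound for each coordinate $i=(s,a)$. We omit $i$ from the notation. Let $v_k:=\mu(s)\pi(a|s)+\gamma_k$ and $\kappa_k:=1/v_k-1/u_k$. By Lemma~\ref{lem:dist}(a), $|u_k-v_k|\le7\eps d\,u_k\le u_k/2$. The definitions give
\begin{equation}\label{eq:split}
 g_k^*-g_k=\Big(\sum_{t\in B_k}e_t-\frac{D_k}{v_k}\Big)+\kappa_kD_k-15d^2\frac{\gamma_k}{u_k}.
\end{equation}

Consider the first term. If $i\in I_k$, then $D_k=0$ and $\gamma_k/u_k\ge\frac12$, so this term is at most $7d^2\le14d^2\gamma_k/u_k$. If $i\notin I_k$, then by \eqref{eq:sizes} and Lemma~\ref{lem:dist}(c) its conditional mean is
\[
 \sum_{t\in B_k}e_t\Big(1-\frac{\nu_t(i)}{v_k}\Big)\le5d\Big(\frac{2\gamma_k}{u_k}+C\alpha_k\Big).
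\]
In both cases the conditional mean is at most $14d^2\gamma_k/u_k+Cd\alpha_k$.

We bound the sum of the second terms along each trajectory. The set $\K$ consists of at most $M^2$ runs of consecutive blocks. Recall that $\beta D_k=y_{k+2}-y_{k+1}$, and note that $|y_k|\le4$ for $k\le k^++2$. Summation by parts over a run $k_1,\dots,k_2$ gives
\begin{equation}\label{eq:abel}
 \sum_{k=k_1}^{k_2}\kappa_kD_k\le\frac4\beta\Big(|\kappa_{k_1}|+|\kappa_{k_2}|+\sum_{k=k_1+1}^{k_2}|\kappa_k-\kappa_{k-1}|\Big).
\end{equation}
Since $|\kappa_k|\le14\eps d/u_k\le14\eps dn/\eta$, the boundary terms of all runs add up to at most $CM^6\eps n/\eta\le n/\eta$.

For the differences, write $\kappa=x/(uv)$ with $x:=u-v=(\bar q-\mu)(s)\pi(a|s)$. Within a run the model is fixed, so $|u'-u|\le\alpha u$. Lemma~\ref{lem:dist}(a),(b) and $|\pi'-\pi|\le3\alpha\pi$ give $|x'-x|\le C(M^2\eps\alpha+1/T)u$. In particular $|v'-v|\le C\alpha v$. Together with $|x|\le7\eps du$ and \eqref{eq:alpha}, this yields
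\[
 \frac4\beta|\kappa-\kappa'|\le\frac{CM^3(M^2\eps\alpha+1/T)}u\le\frac{C\eta d^2}{M^2u}\le d^2\frac\gamma u,
\]
where the last step uses $\gamma\ge\eta/M$. Hence the bonus in \eqref{eq:split} cancels both $14d^2\gamma_k/u_k$ and these differences.
\end{proof}

\subsubsection{The estimated rewards are collected}

\begin{lemma}\label{lem:learner}
For $k\in\K$ we have $\displaystyle\E_k\Big(\ip{q_k}{g_k}-\sum_{t\in B_k}r_t(i_t)\Big)\le C(d\alpha_k+nd^2\gamma_k)$.
\end{lemma}
\begin{proof}
By \eqref{eq:poisson}, $\ip qg\le d\ip{\bar q}\rho+\ip{q/u}D+15nd^2\gamma$. In $\ip{q/u}D$, the coefficient of $\delta_t$ differs from $1$ by at most $2\gamma/u(i_t)$, whether or not $i_t$ is known. So by \eqref{eq:sizes} and \eqref{eq:nu},
\[
 \E_k\ip qg\le d\ip{\bar q}\rho+\E_k\sum_{t\in B_k}\delta_t+Cnd^2\gamma .
\]
Let $t_0$ be the first step of the block. Using \eqref{eq:poisson} again and telescoping,
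\[
 \E_k\sum_{t\in B_k}\delta_t=\E_k\sum_{t\in B_k}r_t(i_t)-\sum_{t\in B_k}\ip{\nu_t}\rho+\ip{\nu_{t_0+d}-\nu_{t_0}}h .
\]
By Lemma~\ref{lem:dist}(c) and \eqref{eq:norm}, the last term is at most $Cd(1+\gamma)\alpha\le Cd(\alpha+\gamma)$.

It remains to show that $\ip x\rho\le Cd\gamma$ for $x:=\bar q-\nu_t$. Let $\check P$ agree with $\hP$ on known pairs and with $P$ on $I_k$. Its rows are within $2\eps$ of those of $P$ in $\ell_1$. Thus $\check P_\pi^{\tm}$ contracts vectors of sum zero by a factor $\frac12+2\eps\tm\le\frac34$, and $\|x\check P_\pi^d\|_1\le2(3/4)^{5L}\le2T^{-2}\le\gamma$. Moreover, $[x\hP_\pi^j]\le1$ for $j\le d$, by \eqref{eq:imbalance}, \eqref{eq:nu}, and Lemma~\ref{lem:norm}. Applying \eqref{eq:norm} with $I=I_k$, we conclude that
\[
 \ip x\rho\le3\|x\hP_\pi^d\|_1\le3\gamma+3\sum_{j<d}\|x\hP_\pi^j(\hP_\pi-\check P_\pi)\|_1\le3\gamma+12d\gamma .\qedhere
\]
\end{proof}

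\subsubsection{Bounding the mass of poorly sampled pairs}

Without \eqref{eq:lmi}, $q_k$ could forever be concentrated on an unreachable state. The next lemma shows that, with it, planning to visit poorly sampled pairs leads to actual visits.

\begin{lemma}\label{lem:gamma}
$\displaystyle\E\sum_{k\in\K}\gamma_k\le\frac{\eta T}{nd}+CM^{37}$.
\end{lemma}
\begin{proof}
Fix $k\in\K$, omit the index, and let $m:=\ip qp$. We first show that
\begin{equation}\label{eq:real}
 m\le C\tm^2\big(d\ip\mu{p_\pi}+T^{-2}\big).
\end{equation}
Let $\tP$ witness $q\in\Q_k$. By \eqref{eq:two} there are nonnegative vectors $U_i\le\min\{\tP_i,(1+3\eps)P_i\}$ of total mass $1-p(i)$. Consider the stationary chain $X_0,X_1,\dots$ with $X_0\sim\bar q$, policy $\pi$, and kernel $\tP$. Split its transitions into \emph{unmarked} ones, governed by $U$, and \emph{marked} ones, governed by $\tP-U$. Each transition is marked with probability $m$.

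Let $\chi(s)$ be the probability, given $X_0=s$, that a marked transition occurs no later than the first arrival in $\Core$ at a positive time. Let $\phi$ equal $\chi$ off $\Core$ and $0$ on $\Core$. Put $Z:=1$ if the first transition is marked, and $Z:=\phi(X_1)$ otherwise. Then $\E(Z\mid X_0)=\chi(X_0)$, so by stationarity
\[
 \lambda:=\sum_{s\in\Core}\bar q(s)\chi(s)=\E\big(Z-\phi(X_1)\big).
\]
Since $0\le\phi(X_1)\le Z\le1$ and $\E Z\phi(X_0)=\E\phi(X_0)^2$, we have
\[
 \E(Z-\phi(X_1))^2\le\lambda,\qquad\E(Z-\phi(X_0))^2=\E\big(Z^2-\phi(X_1)^2\big)\le2\lambda .
\]
Hence $\E(\phi(X_1)-\phi(X_0))^2\le6\lambda$, and \eqref{eq:lmi} gives
\begin{equation}\label{eq:cap}
 m\le\E Z^2\le\E\phi(X_0)^2+2\lambda\le26\tm^2\lambda .
\end{equation}

To bound $\lambda$, let $\chi_d:=\sum_{j<d}U_\pi^jp_\pi$ be the probability of a mark within $d$ steps. By Lemma~\ref{lem:warm}, the probability of $d$ unmarked steps that avoid $\Core$ is at most $(1+3\eps)^d2^{-5L}\le T^{-2}$. So $\chi\le\chi_d+T^{-2}$. From $U\le(1+3\eps)P$ we get $\ip\mu{\chi_d}\le2d\ip\mu{p_\pi}$. As $p$ has not increased since the warm-up, induction on the number of steps also gives $\chi_d\le(1+3\eps)^dV_d$, so that $\chi_d\le6\theta$ on $\Core$.

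Now split the law $\bar q$ of $X_d$ according to whether a mark has occurred. The unmarked part is at most $2\bar qP_\pi^d$, and the other part has mass at most $dm$. With \eqref{eq:mixed} we obtain
\[
 \lambda\le4d\ip\mu{p_\pi}+3T^{-2}+6\theta dm .
\]
Inserting this into \eqref{eq:cap} proves \eqref{eq:real}, because $156\,\tm^2\theta d\le\frac12$.

If $t$ is the last step of block $k$, then $\ip\mu{p_\pi}\le\E_kp_k(i_t)+T^{-2}$ by \eqref{eq:mixed}. So \eqref{eq:real} and \eqref{eq:count} give $\E\sum_{k\in\K}\ip{q_k}{p_k}\le CM^{21}$. The claim follows from $w_k\le M^{16}p_k$ and $K\le T/d$.
\end{proof}

\subsubsection{Summing over blocks}

At most $3M^2+1$ blocks are not regular. By Lemmas~\ref{lem:warm} and~\ref{lem:good}, the expected number of steps outside the blocks in $\K$ is therefore at most $CM^{23}$. Let $q^*$ be the flow of a best policy. By \eqref{eq:flow}, $\ip{q^*}{g_k^*}=\sum_{t\in B_k}\ip{q^*}{r_t}$, and
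\[
 R_T\le CM^{23}+\E\sum_{k\in\K}\Big(\ip{q^*}{g_k^*-g_k}+\ip{q^*-q_k}{g_k}+\ip{q_k}{g_k}-\sum_{t\in B_k}r_t(i_t)\Big).
\]
Lemmas~\ref{lem:ftrl}, \ref{lem:opt}, and~\ref{lem:learner} turn this into
\[
 R_T\le CM^{23}+\frac{Cn\log T}\eta+C\,\E\sum_{k\in\K}\big(\eta G_k^2+d\alpha_k+nd^2\gamma_k\big).
\]
By \eqref{eq:alpha}, $d\alpha_k\le4\eta(d^2+G_{k-2}^2)+d/T$. Lemma~\ref{lem:var} and $\eta d^2\le1$ give $\eta\,\E_kG_k^2\le C(\eta d^2+d^2\gamma_k)$. With Lemma~\ref{lem:gamma} we arrive at
\[
 R_T\le C\Big(\frac{n\log T}\eta+\eta dT+M^{40}\Big),
\]
and the theorem follows from the choice of $\eta$, $d$, and $M$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m:=\lfloor S/2\rfloor$, $\zeta:=2/\tm$, and $\Delta:=\frac17\sqrt{\tm mA/T}\le\frac14$. The states are pairs $(x,z)\in\{1,\dots,m\}\times\{0,1\}$, and the reward is $z$. If $S$ is odd, we add a copy of one state that is never entered. Each $x$ has a distinguished action $a_x$. In each step, $x$ is redrawn uniformly. Independently, $z$ is kept with probability $1-\zeta$ and redrawn otherwise. The redrawn value has mean $\frac12+\Delta$ if the distinguished action of the current $x$ was taken, and mean $\frac12$ if not.

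After the first step, $x$ is uniform and independent of $z$. Under any policy, the laws after $j\geq 1$ steps from two initial states are therefore within total variation distance $(1-\zeta+\zeta\Delta)^j$. For $j=\tm$ this is at most $e^{-3/2}<\frac14$, as required. Solving the linear recursion for $\E z_t$ shows that
\begin{equation}\label{eq:lb}
 R_T\ge\Delta\sum_{t=1}^T\big(1-(1-\zeta)^{T-t}\big)\,\mathbb P\{a_t\ne a_{x_t}\}.
\end{equation}

Draw the $a_x$ independently and uniformly. Fix $t\le T/2$, a value $x$, and the distinguished actions of all other values. Let $\mathbb P_a$ be the law of everything observed before $x_t$ is drawn, including $z_t$, when $a_x=a$. Let $\mathbb P_0$ be this law when $x$ has no distinguished action. By convexity, each use of $a$ at $x$ contributes at most $3\zeta\Delta^2$ to ${\rm KL}(\mathbb P_0,\mathbb P_a)$. The expected number of visits to $x$ is at most $1+T/(2m)\le T/m$. Hence $\sum_a{\rm KL}(\mathbb P_0,\mathbb P_a)\le3\zeta\Delta^2T/m$. By the inequalities of Pinsker and Jensen,
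\[
 \mathbb P\{a_t=a_x\mid x_t=x\}\le\frac1A+\sqrt{\frac{3\zeta\Delta^2T}{2mA}}\le\frac34 .
\]
For $t\le T/2$ the first factor in the sum \eqref{eq:lb} is at least $\frac12$. So the regret averaged over the choice of the $a_x$ is at least $\Delta\lfloor T/2\rfloor/8\ge c\sqrt{\tm SAT}$. \qed

\section{Discussion and Conclusion}

In uniformly ergodic MDPs, adversarial rewards under bandit feedback increase the leading term of the minimax regret by at most a logarithmic factor. Several questions remain. The additive term in Theorem~\ref{thm:upper} is a polynomial of high degree, and we do not know the minimax regret for horizons at which it dominates. Our bound holds in expectation, and a bound with high probability would require control of the fluctuations of $\ip{q^*}{g_k}$. Finally, the algorithm needs an upper bound on the mixing time, which determines the length of its blocks. It would be interesting to choose this length from the data.

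\end{document}
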